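# Gradient Algorithms with Gaussian Localization for Instance-Faster Optimization Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhao, Xu, Yue and Fang showed that a $\mu$-strongly convex quadratic with Hessian $A$ can be minimized with $\tilde O(\min_k\{k+\sqrt{\lambda_k(A)/\mu}\})$ gradient calls. We prove the same bound for every strongly convex function whose curvature is *bounded above* by $A$. The algorithm is deterministic and does not know $A$. The corresponding bound for convex functions is optimal, up to logarithms, for every $A$. In particular, the $\tilde O(\mu^{-1/3})$ complexity of linear regression extends to linear models with any smooth convex loss.

We also treat functions whose Hessian eigenvalues decay at each point while the eigenvectors move. For a Lipschitz Hessian of bounded trace, we improve the complexity from $\tilde O(\epsilon^{-3/7})$ to the optimal $\tilde O(\epsilon^{-1/3})$. More generally, we determine the deterministic complexity of $(\alpha,\tau_\alpha)$-degenerated convex functions in all parameters when $\alpha\ge1/2$. Without a Lipschitz Hessian, we determine it for every $\alpha>0$.

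## 1 Introduction

The classical complexity of gradient methods depends on the largest eigenvalue of the Hessian. In many learning problems, only a few eigenvalues are that large. Liu et al. [LZX+23] measure this decay by

$$\tau_\alpha(f)=\sup_x\Big(\sum_i\lambda_i(\nabla^2f(x))^\alpha\Big)^{1/\alpha},\qquad\alpha>0 .$$

Their main theorem concerns quadratics. It gives the bound $\tilde O(\min_k\{k+\sqrt{\lambda_k/\max\{\mu,\epsilon\}}\})$, and hence the rate $\epsilon^{-\alpha/(2\alpha+1)}$ when $\tau_\alpha$ is bounded. This rate is optimal up to logarithms, so a substantial improvement has to enlarge the function class.

For general convex functions, their Theorem 4 assumes a Lipschitz Hessian and gives the slower rate $\epsilon^{-(7\alpha+2)/(14\alpha+7)}$. Two questions remain.

- **(A)** *Does the main theorem need the objective to be quadratic?*
- **(B)** *What is the complexity when only the pointwise spectrum of the Hessian is controlled?*

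### 1.1 What We Do

Section 4 answers (A). The hypothesis $\nabla^2f=A$ can be weakened to $0\preceq\nabla^2f\preceq A$ with no polynomial loss, and second derivatives need not exist.

The method of [LZX+23] learns the quadratic on a subspace of large curvature and then handles that part without further queries. A general convex function cannot be learned in this way. We learn only the subspace, and take descent steps orthogonal to it. The remaining gradients cut a Gaussian measure, whose centroid serves as the momentum point. The costs of the subspace and of its complement then add.

Section 5 addresses (B) with two upper bounds and a new hard instance. The table gives the exponent of $1/\epsilon$ for convex functions, with the other parameters fixed. Every entry of the last column is optimal for deterministic algorithms.

| Assumption | Earlier exponent | This paper |
|---|---|---|
| $\nabla^2f\preceq A$, $\operatorname{tr}A^\alpha$ bounded | $\frac12$; $\frac{\alpha}{2\alpha+1}$ for quadratics | $\frac{\alpha}{2\alpha+1}$ |
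| $\tau_\alpha$ bounded, Lipschitz Hessian, $\alpha\ge1$ | $\frac{7\alpha+2}{14\alpha+7}$ | $\frac{\alpha}{2\alpha+1}$ |
| The same, $\frac12\le\alpha\le1$ | $\frac{7\alpha+2}{14\alpha+7}$ | $\frac{\alpha+2}{2\alpha+7}$ |
| The same, $\alpha\le\frac27$ | $\frac{7\alpha+2}{14\alpha+7}$ | $\alpha$ |
| $\tau_\alpha$ bounded only | $\frac12$ | $\min\{\alpha,\frac12\}$ |

For a Lipschitz Hessian and $2/7<\alpha<1/2$, we improve the earlier exponent, but our bounds do not match. All results count oracle calls. The algorithms use exact centroids, and we make no claim about running time.

## 2 Previous Work

**Part I: Quadratic Functions.** The closest work is [LZX+23], from which we take the problem and the idea of searching for a subspace of large curvature. The effect of outlying eigenvalues on conjugate gradients is classical [AL86]. Sharp randomized lower bounds in terms of the condition number appear in [DEM26]. These results rely on the gradient being affine.

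**Part II: Lazy Hessians and Quasi-Newton Methods.** Mokhtari and Patitucci [MP26] obtain $O(\min\{\epsilon^{-1/2},d^{1/3}\epsilon^{-1/3}\})$ gradient calls in dimension $d$. A known sparsity pattern can reduce the factor $d$. Zhang, Chen, Liu and Zhang [ZCLZ26] obtain $\tilde O(d+d^{1/7}\epsilon^{-2/7})$ when a Hessian costs $d$ gradients. Our Theorem 4 replaces $d$ by the number of large eigenvalues, and recovers their rate at $k=d+1$.

The averaged surrogate in that proof and its curvature bound (Lemma 11) are due to [ZCLZ26]. Their lower bound also uses a chain of blocks, as ours does. Their hard function has an unbounded Hessian, so it belongs to none of our classes.

**Part III: Localization and Adaptive Methods.** The center-of-gravity method and resisting oracles are classical [NY83]. We use the zero-chain terminology of [CDHS20]. Centroids of log-concave measures were used for classification in [GNT04]. When a low-dimensional block of variables is known, nesting an accelerated method inside a cutting-plane method multiplies the two costs [GAG21].

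Acceleration by segment search goes back to Nemirovski; see [NGGD21]. Updating a model after a failed smoothness test also appears in work on matrix games [KOS25]. Our determinant count resembles the analysis of greedy reduced bases [DPW13].

## 3 Notations

**Optimization:** The function $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. It is $\mu$-strongly convex for some $\mu\ge0$, and has a minimizer $x^*$ with $\|x^*-x_0\|\le D$. An $\epsilon$-minimizer satisfies $f(x)-f^*\le\epsilon$. We put
$$\nu=\max\{\mu,\epsilon/D^2\}.$$

**Oracle:** A call returns $(f(x),\nabla f(x))$, and the output counts as a call. Algorithms know $x_0,L,\mu,D,\epsilon$. When the Hessian is $H$-Lipschitz in operator norm, they also know $H$.

**Matrices:** $\lambda_k(A)$ is the $k$-th largest eigenvalue, with $\lambda_k=0$ for $k>d$. For $A\succeq0$, we call $f$ *$A$-smooth* if
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(y-x)^\top A(y-x)\quad\text{for all }x,y.$$
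$P_V$ is the orthogonal projection onto a subspace $V$.

**Orders:** $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(2+LD^2/\epsilon)$. They hide no dependence on $d$. The symbol $\lesssim$ hides absolute constants.

**Gaussian cuts:** Fix a center $c$ and $\sigma>0$, and write $\pi_x=\mathcal N(x,\sigma^2I)$. Set $C_0=\mathbb R^d$. Given vectors $g_1,g_2,\dots$, let $z_t$ be the centroid of $\pi_c$ restricted to $C_{t-1}$, and let
$$C_t=C_{t-1}\cap\{x:\langle g_t,x-z_t\rangle\le0\}.$$

## 4 Matrix-Smooth Optimization Problems

### 4.1 Gaussian Localization

Our basic tool bounds the number of cuts whose normals are short outside a subspace. The centroids are computed without knowledge of that subspace.

> **Theorem 1 (Gaussian Localization).** Let $\gamma,G>0$, $\Lambda\ge1$, $\sigma=\gamma/(5G)$ and $\|x^*-c\|\le R$. Suppose that, for some subspace $V$ and all $t\le T$,
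> $$\langle g_t,z_t-x^*\rangle\ge\gamma,\qquad\operatorname{dist}(g_t,V)\le G,\qquad\|g_t\|\le\Lambda G .$$
> Then $T\le8\dim V\cdot\log\Lambda+100(RG/\gamma)^2$.

Combining this with a search for $V$ gives the main result.

> **Theorem 2 (Gradient Complexity for Matrix-Smooth Functions).** Let $f$ be $A$-smooth for an unknown matrix $0\preceq A\preceq LI$. A deterministic algorithm finds an $\epsilon$-minimizer with
> $$\tilde O\Big(\min_{k\ge1}\Big\{k+\sqrt{\lambda_k(A)/\nu}\Big\}\Big)$$
> oracle calls.

A quadratic is $A$-smooth for its own Hessian, so this contains Theorem 2 of [LZX+23]. If $\operatorname{tr}A^\alpha\le\tau^\alpha$, then $\lambda_k(A)\le\tau k^{-1/\alpha}$. The bound becomes
$$\tilde O\big(1+\min\{(L/\nu)^{1/2},\ (\tau/\nu)^{\alpha/(2\alpha+1)},\ d\}\big),$$
which extends all three of their regimes.

### 4.2 Lower Bound

On the enlarged class, the bound is tight for each matrix separately.

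> **Theorem 3 (Lower Bound for Every Matrix).** Let $\mu=0$ and $A\succeq0$. Let $Q$ be the minimum in Theorem 2. Every deterministic algorithm, even one that knows $A$, needs more than $\lfloor Q/20\rfloor$ calls on some $A$-smooth convex function.

## 5 Generic Optimization Problems in the Convex Setting

We now drop the common upper bound $A$ and assume $f\in C^2$. Put $\ell_k=\sup_x\lambda_k(\nabla^2f(x))$.

### 5.1 Objective Functions with a Lipschitz Hessian

> **Theorem 4 (Lipschitz Hessian).** Let $\nabla^2f$ be $H$-Lipschitz. A deterministic algorithm that does not know $(\ell_k)$ finds an $\epsilon$-minimizer with
> $$\tilde O\Big(\min_{k\ge1}\Big\{k+\sqrt{\ell_k/\nu}+k^{1/7}(HD/\nu)^{2/7}\Big\}\Big)$$
> oracle calls.

### 5.2 Objective Functions without a Lipschitz Hessian

> **Theorem 5 (Log-Determinant Bound).** Suppose a known number $K$ satisfies $\log\det(I+\frac{D^2}{\epsilon}\nabla^2f(x))\le K$ for all $x$. A deterministic algorithm finds an $\epsilon$-minimizer with $\lceil7(K+1)\rceil$ oracle calls.

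### 5.3 Lower Bound

Let $\mathcal T$ be the deterministic minimax number of calls, over all dimensions, for convex functions with $\tau_\alpha(f)\le\tau$ and an $H$-Lipschitz Hessian. Here $\mu=0$ and $L=\tau$. The value $H=\infty$ means that no Lipschitz condition is imposed. Write
$$\kappa=\tau D^2/\epsilon\ge1,\qquad h=HD^3/\epsilon\in[0,\infty].$$

> **Theorem 6 (Lower Bound for Degenerated Functions).** For every $\alpha>0$, $\mathcal T=\Omega(\kappa^{\alpha/(2\alpha+1)})$. Moreover,
> $$\mathcal T=\begin{cases}\tilde\Omega\big(\min\{\kappa^{1/2},(\kappa^\alpha h^2)^{1/(2\alpha+7)}\}\big),&\alpha\ge1/2,\\[2pt]\tilde\Omega\big(\min\{\kappa^{\alpha},(\kappa h^4)^{\alpha/(14\alpha+1)}\}\big),&\alpha<1/2.\end{cases}$$

**Corollary 7.** For every fixed $\alpha>0$,
$$\mathcal T=\tilde O\Big(\min\Big\{\kappa^{\min\{\alpha,1/2\}},\ \kappa^{\frac{\alpha}{2\alpha+1}}+(\kappa^\alpha h^2)^{\frac1{2\alpha+7}}\Big\}\Big).$$
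This is tight up to logarithms if $\alpha\ge1/2$, and also if $\alpha<1/2$ and $h\ge\kappa^{7\alpha/2}$.

**Remark.** For bounded trace, $\mathcal T=\tilde\Theta(\min\{\kappa^{1/2},\kappa^{1/3}+\kappa^{1/9}h^{2/9}\})$. For fixed $H$, this is the quadratic rate $\epsilon^{-1/3}$. For $H=\infty$, it is $\epsilon^{-1/2}$. Hence $\lambda_k(A)$ cannot be replaced by $\ell_k$ in Theorem 2.

## 6 Empirical Risk Minimization

Consider $f(x)=\frac1n\sum_{i=1}^nf_i(a_i^\top x)+\frac\mu2\|x\|^2$, where $\|a_i\|\le1$ and each $f_i$ is convex and $L_0$-smooth.

**Corollary 8.** An $\epsilon$-minimizer can be found with $\tilde O(1+(L_0/\nu)^{1/3})$ evaluations of $(f,\nabla f)$, independently of $n$ and $d$.

Indeed, $f$ is $A$-smooth for $A=\frac{L_0}n\sum_ia_ia_i^\top+\mu I$, and $\lambda_k(A)\le L_0/k+\mu$. Apply Theorem 2 with $k=\lceil(L_0/\nu)^{1/3}\rceil$. This covers the logistic, Huber and squared hinge losses. In [LZX+23], this rate is proved for the squared loss.

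## 7 Conclusion

The spectral complexity bound for quadratics holds for all matrix-smooth convex functions. Its rate in $\epsilon$ also holds for degenerated functions with $\alpha\ge1$ and a Lipschitz Hessian. Three questions remain open here. (A) What is the complexity for $\alpha<1/2$ and general $h$? (B) Does Theorem 6 hold for randomized algorithms? (C) Can the centroid be replaced by a cheap update?

## 8 Details of Matrix-Smooth Optimization Problems

### 8.1 Proof of Theorem 1

We use two published inequalities.

- *Grünbaum's inequality* [LV07, Lemma 5.12]. Under a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
- *Šidák's inequality* [Šid67]. Centered jointly Gaussian variables satisfy $\mathbb P(|X_t|\le\gamma\text{ for all }t)\ge\prod_t\mathbb P(|X_t|\le\gamma)$.

**Lemma 9.** We have $\|z_{t+1}-c\|\le\sigma\sqrt{2t}$. If $g_1,\dots,g_T$ are nonzero and $\|x^*-c\|\le R$, then
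$$\pi_{x^*}(C_T)^2\le(1-1/e)^Te^{R^2/\sigma^2}.$$

*Proof.* Grünbaum's inequality gives $\pi_c(C_t)\ge e^{-t}$. By Jensen's inequality, $e^{\langle b,z_{t+1}-c\rangle}\le e^{t+\sigma^2\|b\|^2/2}$ for every $b$. Taking $b=(z_{t+1}-c)/\sigma^2$ proves the first claim.

Applied to the discarded halfspaces, Grünbaum's inequality gives $\pi_c(C_T)\le(1-1/e)^T$. By Cauchy–Schwarz,
$$\pi_{x^*}(C_T)^2\le\pi_c(C_T)\int\Big(\frac{d\pi_{x^*}}{d\pi_c}\Big)^2d\pi_c=\pi_c(C_T)\,e^{\|x^*-c\|^2/\sigma^2}.\qquad\square$$

*Proof of Theorem 1.* Let $n=\dim V$, $u\sim\mathcal N(0,\sigma^2I)$ and $u'=\Lambda^{-1}P_Vu+P_{V^\perp}u$. Each $\langle g_t,u'\rangle$ has variance at most $2\sigma^2G^2=0.08\gamma^2$. By Chebyshev's and Šidák's inequalities, all these variables lie in $[-\gamma,\gamma]$ with probability at least $0.92^T$. On that event, $x^*+u'\in C_T$.

The density of $u'$ is at most $\Lambda^n$ times that of $u$. Thus $\pi_{x^*}(C_T)\ge\Lambda^{-n}0.92^T$. Since $\log(0.92^2/(1-1/e))>1/4$, Lemma 9 gives $T/4\le2n\log\Lambda+R^2/\sigma^2$. $\square$

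### 8.2 The Algorithm

A *run* receives a point $x_{\rm in}$, a bound $\Delta\ge f(x_{\rm in})-f^*$, a center $c$ and radius $R$ with $\|x^*-c\|\le R$, and an integer budget $M\ge4$. Set
$$\Lambda=2+\frac{LR^2}\Delta,\quad\gamma=\frac\Delta8,\quad G=\frac{\Delta\sqrt M}R,\quad\sigma=\frac\gamma{5G},\quad r=\frac{2R}{M^{3/2}},\quad\beta=\frac{M^2\Delta}{2R^2}.$$
These satisfy $rG=\beta r^2=2\Delta/M$.

To cover Theorems 2 and 4 together, we allow a surrogate built around an *anchor* $a$:
$$\Phi_a(x)=\sum_{j=0}^Jw_jf(a+t_j(x-a)).$$
Here $w_j>0$, $\sum_jw_j=1$, $t_j\in[\frac12,1]$ and $J=O(\log\Lambda)$. The surrogate is convex, $L$-smooth and at least $f^*$, and $\Phi_a(a)=f(a)$. For Theorem 2 it is simply $f$.

Each application also specifies an integer $N\in[1,M]$ and an *enlargement rule*. The rule adds at most two vectors to $V$ using $O(1)$ calls. Put $\delta=\Delta/N$.

**Algorithm 1 (Gaussian Localization with Subspace Search).** Start with $a=x=x_{\rm in}$, $V=\{0\}$ and no cuts. Repeat the following steps.

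1. Let $z$ be the current Gaussian centroid. Find $y\in[x,z]$ such that, with $g=\nabla\Phi_a(y)$,
$$\Phi_a(y)\le\Phi_a(x),\qquad\langle g,z-y\rangle\ge-\gamma .$$
Record the points $y_j=a+t_j(y-a)$.
2. Perform the first action that applies.
   - *New anchor.* If some $f(y_j)\le f(a)-\delta$, set $a=x=y_j$.
   - *Cut.* If $\operatorname{dist}(g,V)\le G$, make the Gaussian cut with normal $g$.
   - *Descent.* Let $s=P_{V^\perp}g/\|P_{V^\perp}g\|$. If $\Phi_a(y-rs)\le\Phi_a(y)-\Delta/M$, set $x=y-rs$.
   - *Failure.* Otherwise, enlarge $V$.
3. Abort at failure number $M+1$. Once the number of cuts exceeds $16M\log\Lambda+6400M$, return the recorded point of least value.

At a failure, $s\perp V$ and $\langle g,s\rangle>G$. Hence
$$\Phi_a(y-rs)-\Phi_a(y)+r\langle g,s\rangle>\beta r^2/2.\tag{1}$$

**Outer loop.** Begin with $x_{\rm in}=x_0$ and $\Delta=LD^2/2$. While $\Delta>\epsilon$, perform the following *epoch*.

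- If $\mu D^2\le2\Delta$, take $(c,R)=(x_0,D)$. Otherwise take $(c,R)=(x_{\rm in},\sqrt{2\Delta/\mu})$.
- Run Algorithm 1 from this input with $M=4,8,16,\dots$ until a run returns a point.
- Replace $x_{\rm in}$ by that point and $\Delta$ by $3\Delta/4$.

There are $\tilde O(1)$ epochs. Each satisfies
$$R\le D,\qquad R^2/\Delta\le2/\nu .\tag{2}$$

**Lemma 10.** Each run uses $\tilde O(M)$ calls. If it does not abort, its output has gap at most $3\Delta/4$.

*Proof.* We argue by induction over the epochs, so the input bounds of the run are valid. Normalize $f^*=0$. Throughout the run, $\Phi_a(x)\le f(a)\le\Delta$.

*Correctness.* Suppose the run returns and every recorded point has value above $3\Delta/4$. Then $\Phi_a(y)>3\Delta/4$ at every cut. Convexity and $t_j\ge1/2$ give $\Phi_a(x^*)\le\Delta/2$. Therefore
$$\langle g,z-x^*\rangle\ge-\gamma+\Phi_a(y)-\Phi_a(x^*)\ge\gamma .$$
Smoothness gives $\|g\|\le\sqrt{2L\Delta}\le\Lambda G$. The final $V$ has dimension at most $2M$, and every cut normal is within distance $G$ of it. Theorem 1 allows at most $16M\log\Lambda+6400M$ cuts, a contradiction.

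*Number of iterations.* There are at most $N+1$ anchors. At a descent, the anchor test has not triggered, so $\Phi_a(x)\ge\Phi_a(y)>f(a)-\delta$. Each descent lowers $\Phi_a(x)$ by at least $\Delta/M$. Thus there are at most $\lceil M/N\rceil$ descents per anchor, and at most $4M$ in total. Including cuts and failures, the run has $O(M\log\Lambda)$ iterations.

*Cost of Step 1.* Let $\phi(t)=\Phi_a(x+t(z-x))$. Take $t=0$ if $\phi'(0)\ge0$, and otherwise take $t=1$ if $\phi'(1)\le0$. In the remaining case, bisect while keeping $\phi'(t_-)<0\le\phi'(t_+)$. Stop when $L\|z-x\|^2(t_+-t_-)\le\gamma$, and take $t=t_-$. This meets both conditions with $O(\log(2+L\|z-x\|^2/\Delta))$ evaluations of $\Phi_a$.

It remains to bound $\|z-x\|$. Lemma 9 gives $\|z-c\|=O(R\sqrt{\log\Lambda})$. The points $a,x,y,y_j$ arise from $x_{\rm in}$ and the centroids by convex combinations and by descents of total length at most $4Mr\le4R$. Their distance from $c$ is therefore at most $\|x_{\rm in}-c\|+O(R\sqrt{\log\Lambda})$. Either $c=x_{\rm in}$, or this and all earlier epochs use $(x_0,D)$. In both cases $\|z-x\|=\tilde O(R)$, so Step 1 costs $\tilde O(1)$ calls. $\square$

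Consequently, if no run with $M\ge M_0$ aborts, the epoch costs $\tilde O(M_0+1)$ calls. It remains to count failures.

### 8.3 Proof of Theorem 2

Take $\Phi_a=f$ and $N=1$. At a failure, add $q=\nabla f(y)-\nabla f(y-rs)$ to $V$.

Convexity and (1) give $r\langle q,s\rangle>\beta r^2/2$. Put $v=q/\sqrt{r\langle q,s\rangle}$. Since $s\perp V$, before the enlargement we have
$$\operatorname{dist}(v,V)^2\ge\langle v,s\rangle^2>\beta/2 .$$

For $\eta>0$, co-coercivity in the norm of $A+\eta I$ [Nes04, Theorem 2.1.5] gives $q^\top(A+\eta I)^{-1}q\le r\langle q,s\rangle$. Letting $\eta\to0$ yields $vv^\top\preceq A$. Hence $v=A^{1/2}b$ for some $\|b\|\le1$.

After $n$ failures, let $B$ have the corresponding columns $b_1,\dots,b_n$. The Gram determinant of $v_1,\dots,v_n$ is the product of their successive squared distances. Eigenvalue interlacing and Hadamard's inequality give
$$(\beta/2)^n<\det(B^\top AB)\le\det(B^\top B)\prod_{i\le n}\lambda_i(A)\le\prod_{i\le n}\lambda_i(A).$$

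Fix $k$ and suppose $\beta\ge4\lambda_k(A)$. If $n\ge k$, the display gives $2^n<(4L/\beta)^{k-1}\le\Lambda^{k-1}$. Thus $n\le k\log_2\Lambda$ in every case. No run aborts once
$$M\ge k\log_2\Lambda+\sqrt{8\lambda_k(A)R^2/\Delta}.$$
The algorithm does not depend on $k$, so (2) and Lemma 10 prove the theorem. $\square$

### 8.4 Proof of Theorem 3

Call $F:\mathbb R^n\to\mathbb R$ a *zero-chain* if, whenever $z$ is supported on the first $i$ coordinates with $0\le i<n$, $\nabla F(z)$ is supported on the first $i+1$. Take $x_0=0$.

We recall the resisting oracle. Fix a subspace $E$ of dimension $2n$. After query $x_i$, choose a unit vector $u_i\in E$ orthogonal to $x_1,\dots,x_i$ and $u_1,\dots,u_{i-1}$. Let $U=(u_1,\dots,u_n)$. Then $U^\top x_i$ is supported on the first $i-1$ coordinates. The value and gradient of $F(U^\top x)$ at $x_i$ depend only on $u_1,\dots,u_i$, so the construction is consistent. The last coordinate of $U^\top x_i$ vanishes for all $i\le n$.

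We apply this with $n=m$ to a variant of Nesterov's quadratic:
$$F(z)=-z_1+\frac m2\sum_{i<m}(z_i-z_{i+1})^2+\frac12z_m^2 .$$
It is a $5m$-smooth zero-chain. It separates in the variables $z_i-z_{i+1}$ and $z_m$, whose optimal values are $1/m$ and $1$. Its minimizer therefore has norm at most $2\sqrt m$, and its gap is at least $1/2$ when $z_m=0$.

Hence $m$ calls do not suffice for $f(x)=4\epsilon F(2\sqrt m\,U^\top x/D)$, which satisfies
$$\nabla^2f\preceq80m^2(\epsilon/D^2)\,UU^\top.\tag{3}$$

Let $m=\lfloor Q/20\rfloor$, which we may assume is positive. By the definition of $Q$, $\sqrt{\lambda_{2m}(A)/\nu}\ge Q-2m\ge18m$. In particular, $2m\le d$. Let $E$ be spanned by the top $2m$ eigenvectors of $A$. Then (3) gives $\nabla^2f\preceq A$. $\square$

## 9 Details of Generic Optimization Problems

### 9.1 Proof of Theorem 4

Use Algorithm 1 with
$$J=\lceil\log_2\Lambda\rceil,\qquad t_j=\tfrac12+\tfrac j{2J},\qquad w_j=2^{-j-1}\ (j<J),\qquad w_J=2^{-J}.$$
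The surrogate has an $H$-Lipschitz Hessian. Put $\zeta=(H^2\delta)^{1/3}$.

The next lemma adapts [ZCLZ26, Lemma 4.6]. Their lemma uses the full optimality gap of a proximal subproblem. Ours uses the anchor threshold $\delta$, which can be much smaller than the gap of $f$.

**Lemma 11.** If $\Phi_a(y)\le f(a)$ and $f(y_j)>f(a)-\delta$ for all $j$, then
$$\nabla^2\Phi_a(y)\preceq2J\,\nabla^2f(a)+(26J^2\zeta+\Delta/R^2)I.$$

*Proof.* The numbers $f(y_j)-f(a)+\delta$ are positive and have weighted mean at most $\delta$. The $j$-th is therefore at most $2^{j+1}\delta$.

For $j<J$, we have $y_j=\theta a+(1-\theta)y_{j+1}$ with $\theta=1/(J+j+1)\ge1/(2J)$. It follows that
$$\theta f(a)+(1-\theta)f(y_{j+1})-f(y_j)\le E_j:=2^{j+2}\delta .$$
For a unit vector $u$ and $t>0$, convexity gives
$$f(y_j\pm tu)\le\theta f(a\pm tu/\theta)+(1-\theta)f(y_{j+1}).$$
Average the two signs and expand to second order at $y_j$ and $a$:
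$$u^\top\big(\nabla^2f(y_j)-\theta^{-1}\nabla^2f(a)\big)u\le\frac{2E_j}{t^2}+\frac{2Ht}{3\theta^2}.$$
Take $t=(E_j/H)^{1/3}$, or let $t\to\infty$ if $H=0$. This gives
$$\nabla^2f(y_j)\preceq2J\,\nabla^2f(a)+12J^2\,2^{(j+2)/3}\zeta I .$$
Finally, $\nabla^2\Phi_a(y)\preceq\sum_jw_j\nabla^2f(y_j)$. We have $\sum_{j<J}w_j2^{(j+2)/3}<2.15$, and the term $j=J$ is at most $2^{-J}LI\preceq(\Delta/R^2)I$. $\square$

*Proof of Theorem 4.* Put
$$\bar h=HR^3/\Delta,\qquad N_0=1+\big\lfloor(216J^2)^3\bar h^2/M^6\big\rfloor,\qquad N=\min\{M,N_0\},\qquad\lambda=\beta/(8J).$$
At a failure, add to $V$ both $s$ and
$$v=\big(\nabla f(a+\eta s)-\nabla f(a)\big)/\eta,$$
where $\eta>0$ and $H\eta\le\lambda/M$. Then $\|v-\nabla^2f(a)s\|\le\lambda/(2M)$.

Fix $k$. We claim that the run does not abort if
$$M\ge4k,\qquad M^2\ge16J\ell_kR^2/\Delta,\qquad M^7\ge4k(216J^2)^3\bar h^2 .\tag{4}$$
These conditions give $N=N_0\le M/(2k)$ and $\lambda\ge\ell_k$. The choice of $N_0$ gives $\beta\ge108J^2\zeta$. Since $r^2\le2\delta/\beta$, we also have $Hr\le\sqrt{2\zeta^3/\beta}\le\zeta$.

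At a failure, (1) and Taylor's theorem give $s^\top\nabla^2\Phi_a(y)s>\beta-Hr/3$. Lemma 11 applies because the anchor test has not triggered. Using $\Delta/R^2\le\beta/8$, we obtain
$$2J\,s^\top\nabla^2f(a)s>\beta-27J^2\zeta-\beta/8\ge\beta/2 .$$
Thus $s^\top\nabla^2f(a)s>2\lambda$.

Let $s_1,\dots,s_n$ be the failure directions at one anchor, where $1\le n\le M+1$. They are orthonormal. For $j>i$, we have $s_j\perp v_i$, so $|s_j^\top\nabla^2f(a)s_i|\le\lambda/(2M)$. By Gershgorin's theorem, the restriction of $\nabla^2f(a)$ to their span has least eigenvalue above $\lambda$. Hence $\lambda_n(\nabla^2f(a))>\ell_k$, and so $n<k$.

The run therefore has at most $(N+1)(k-1)\le M$ failures, which proves the claim. By (2), $\bar h\le2HD/\nu$. Now (4) and Lemma 10 give the theorem. $\square$

### 9.2 Proof of Theorem 5

Take $c=x_0$ and $\sigma^2=D^2/(K+1)$. Make $T=\lceil7(K+1)\rceil$ Gaussian cuts with $g_t=\nabla f(z_t)$, and return the best $z_t$. Let $S$ be the set of $\epsilon$-minimizers.

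The map $P(x)=x-x^*+\frac{D^2}\epsilon\nabla f(x)$ is the gradient of a strongly convex $C^2$ function. It is therefore a diffeomorphism of $\mathbb R^d$. Its Jacobian determinant is at most $e^K$. By convexity,
$$\|P(x)\|^2\ge\|x-x^*\|^2+\frac{2D^2}\epsilon(f(x)-f^*).$$
Substituting $u=P(x)$ in the integral of the $\mathcal N(0,\sigma^2I)$ density gives
$$1\le e^K\int e^{-(K+1)(f-f^*)/\epsilon}\,d\pi_{x^*}\le e^K\big(\pi_{x^*}(S)+e^{-K-1}\big).$$
Hence $\pi_{x^*}(S)\ge e^{-K-1}$.

If no $z_t$ lies in $S$, then every $g_t$ is nonzero and $S\subseteq C_T$. Lemma 9 gives $(1-1/e)^T\ge e^{-3(K+1)}$. This forces $T<7(K+1)$, a contradiction. $\square$

### 9.3 Proof of Theorem 6

The quadratic in (3) has $\tau_\alpha(f)D^2/\epsilon\le80m^{2+1/\alpha}$ and a constant Hessian. This proves the first claim.

For the others, we join $N$ blocks of length $m$. The spectral bound must hold everywhere, including at points where many blocks are active. We therefore smooth each block at a scale that grows with its distance from a position $t$ along the chain.

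**Lemma 12.** Let $N,m\ge1$ be integers and $p=3+\lceil\log N\rceil$. There is a convex $C^3$ zero-chain $F$ on $\mathbb R^{Nm}$ with the following properties.

- **(a)** It has a minimizer of norm $18N^{3/2}m^{1/2}$. Its gap exceeds $N$ whenever the last coordinate is zero.
- **(b)** For every $\alpha>0$, $\tau_\alpha(F)\lesssim p^2m^{1+1/\alpha}N^{(1/\alpha-2)_+}$.
- **(c)** Its Hessian is $O(p^2m^{3/2})$-Lipschitz.

*Proof.* The notation in this proof is independent of Section 8.

**Construction.** For $(a,x,w)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$, put
$$\sigma=\sqrt{1+a^2+\|w\|^2},\qquad\rho=2+\frac{4a-x}\sigma,$$
$$\chi(a,x,w)=\int_0^1\big(4a-x+(2-\xi)\sigma\big)_+\,p\xi^{p-1}d\xi .$$
Each integrand is convex, so $\chi$ is convex and nonnegative. We can write $\chi=\sigma\,\omega(\rho)$, where $\omega(0)=0$ and $\omega'(\rho)=\min\{1,\rho_+\}^p$. Thus $\chi$ is $C^1$ everywhere and $C^3$ where $\rho<1$. Since $|\partial_a\sigma|\le1$, differentiation under the integral gives
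$$\partial_a\chi\ge2\min\{1,\rho_+\}^p.\tag{5}$$

Write $z=(z^1,\dots,z^N)$ with $z^j\in\mathbb R^m$. Let $Wu=\sqrt m\,(u_1-u_2,\dots,u_{m-1}-u_m)$. Define
$$\Psi(t,z)=-t+e^{t-3N}+\sum_{j=1}^N\chi(t-j,\,z^j_1,\,Wz^j),\qquad F(z)=\min_t\Psi(t,z).$$
The function $\Psi$ is jointly convex, so $F$ is convex. As a function of $t$, $\Psi$ is strictly convex and coercive, so it has a unique minimizer $t(z)$.

Let $\rho_j,\sigma_j$ be the values in block $j$ at $(t(z),z)$. The equation $\Psi_t=0$ and (5) imply
$$\rho_j<1,\qquad\sum_j(\rho_j)_+^p\le\tfrac12,\qquad e^{t(z)-3N}\le1.\tag{6}$$
Thus $\Psi$ is $C^3$ near $(t(z),z)$, with $\Psi_{tt}>0$. By the implicit function theorem, $t(z)$ is $C^2$. Since $\nabla F(z)=\Psi_z(t(z),z)$, the function $F$ is $C^3$.

**Zero-chain property.** Suppose $z^j_m=0$. Cauchy–Schwarz gives $z^j_1\le\|Wz^j\|<\sigma_j$. If $t(z)\ge j$, then $\rho_j>1$, contrary to (6). Hence
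$$z^j_m=0\quad\Longrightarrow\quad t(z)<j.\tag{7}$$

Let $z$ be supported on the first $(j-1)m+l$ coordinates, where $0\le l<m$. By (7), every later block has $a<-1$ and $x=w=0$. There $\rho<2-2\sqrt2<0$, so its gradient vanishes.

In block $j$, the gradient is a linear combination of $e_1$ and $W^\top Wz^j$, because $\chi$ depends on $w$ only through $\|w\|^2$. As $W^\top W$ is tridiagonal, this gradient is supported on the first $l+1$ coordinates of the block.

**Claim (a).** We have $\Psi\ge\min_t(-t+e^{t-3N})=1-3N$. Take $t=3N$ and let every coordinate of $z$ equal $18N$. Then $w=0$ and $4a+2\sigma\le18N$ in each block, so every $\chi$ term vanishes. This point attains the minimum.

If the last coordinate is zero, (7) gives $F(z)>-N$. The gap then exceeds $2N-1\ge N$.

**Derivatives of $\chi$.** Where $\rho\le0$, all derivatives up to order three vanish. For $0<\rho<1$, we have $\omega=\rho^{p+1}/(p+1)$. Put
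$$b=\sigma\nabla\rho=(4,-1,0)+(2-\rho)\nabla\sigma .$$
Then $\|b\|\le7$, and the first coordinate of $b$ is at least $2$. Differentiating $\nabla\chi=\omega\nabla\sigma+\omega'b$ gives
$$\nabla^2\chi=\frac{\omega''}\sigma\,bb^\top+\big(\omega+(2-\rho)\omega'\big)\nabla^2\sigma .\tag{8}$$
Here $0\preceq\nabla^2\sigma\preceq I/\sigma$ and $0\le\omega+(2-\rho)\omega'\le2\rho^p\le\omega''$. With $\eta=p\rho_+^{p-1}/\sigma$, we obtain
$$\|\nabla^2\chi\|\le50\eta,\qquad\partial_a^2\chi\ge4\eta .\tag{9}$$

We also have $\|\nabla\rho\|\le7/\sigma$, $\|\nabla b\|\le9/\sigma$ and $\|\nabla^3\sigma\|\lesssim\sigma^{-2}$. The first three derivatives of $\omega$ are at most $p^2$. Differentiating (8) therefore gives
$$\|\nabla^3\chi\|\lesssim p^2/\sigma^2.\tag{10}$$

Finally, the map $u\mapsto(u_1,Wu)$ has norm at most $\sqrt{5m}$. Since $\sigma_j^2\ge1+(t-j)^2$,
$$\sum_j\sigma_j^{-1}\lesssim p,\qquad\sum_j\sigma_j^{-2}\lesssim1.\tag{11}$$

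**Claim (b).** By (9),
$$0\preceq\nabla^2F=\Psi_{zz}-\frac{\Psi_{zt}\Psi_{tz}}{\Psi_{tt}}\preceq\Psi_{zz}\preceq\bigoplus_{j=1}^N250\,m\,\eta_jI_m .$$
Hölder's inequality and (6) give $\sum_j(\rho_j)_+^{p-1}\le N^{1/p}\le e$. By Cauchy–Schwarz and (11),
$$\Big(\sum_j\sqrt{\eta_j}\Big)^2\le p\sum_j(\rho_j)_+^{p-1}\sum_j\sigma_j^{-1}\lesssim p^2 .$$
Comparing $\ell_\alpha$ with $\ell_{1/2}$ on $\mathbb R^N$ yields $(\sum_j\eta_j^\alpha)^{1/\alpha}\lesssim p^2N^{(1/\alpha-2)_+}$. This proves (b).

**Claim (c).** Let $u$ be a unit vector, and let $t'=-\Psi_{tz}u/\Psi_{tt}$ be the derivative of $t(z)$ along $u$. By (9),
$$|\Psi_{tz}u|\le50\sqrt{5m}\sum_j\eta_j,\qquad\Psi_{tt}>4\sum_j\eta_j .$$
Hence $|t'|\le28\sqrt m$.

Put $v=(t',u)$, so that $\nabla^2F[u,u]=\nabla^2\Psi[v,v]$. Differentiate once more along $u$. The term containing $t''$ vanishes, because $\Psi_{tt}t'+\Psi_{tz}u=0$. By (6), (10) and (11),
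$$|\nabla^3F[u,u,u]|=|\nabla^3\Psi[v,v,v]|\lesssim m^{3/2}\Big(1+p^2\sum_j\sigma_j^{-2}\Big)\lesssim p^2m^{3/2}.$$
Polarization gives (c). $\square$

*Proof of Theorem 6.* Apply the resisting oracle to
$$f(x)=\frac\epsilon N\,F\big(18N^{3/2}m^{1/2}\,U^\top x/D\big).$$
Let $\kappa'$ and $h'$ be $\kappa$ and $h$ divided by $C(4+\log\kappa)^2$, for a large absolute constant $C$. By Lemma 12, $\mathcal T>Nm$ whenever
$$m^{2+1/\alpha}N^{\max\{2,1/\alpha\}}\le\kappa',\qquad m^3N^{7/2}\le h'.\tag{12}$$
Here the first condition ensures $N\le\kappa$, and hence $p\le4+\log\kappa$. For real $N,m\ge1$, rounding down loses a factor of at most four.

We may assume $h>0$. Choose $T$ and $m$ as follows:
$$\alpha\ge\tfrac12:\qquad T=\min\{\kappa'^{1/2},(\kappa'^\alpha h'^2)^{1/(2\alpha+7)}\},\qquad m=(\kappa'/T^2)^\alpha;$$
$$\alpha<\tfrac12:\qquad T=\min\{\kappa'^\alpha,(\kappa'h'^4)^{\alpha/(14\alpha+1)}\},\qquad m=(\kappa'/T^{1/\alpha})^{1/2}.$$
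Put $N=T/m$. In both cases $m\ge1$, and the first condition of (12) holds with equality. The second is equivalent to $T^7\le mh'^2$, which follows from the choice of $T$.

If $N\ge1$, then $\mathcal T\ge T/4$. If $N<1$, then $T^{2+1/\alpha}<\kappa'$, and the quadratic bound already gives $\mathcal T=\Omega(T)$. $\square$

### 9.4 Proof of Corollary 7

Theorem 2 with $A=\tau I$ gives $\tilde O(\sqrt\kappa)$. For $\alpha\le1$, we have $\log(1+x)\le x^\alpha/\alpha$, so Theorem 5 applies with $K=\kappa^\alpha/\alpha$.

Let $Y=\kappa^{\alpha/(2\alpha+1)}+(\kappa^\alpha h^2)^{1/(2\alpha+7)}$. We may assume $Y\le\sqrt\kappa$. Take $k=\lceil(\kappa/Y^2)^\alpha\rceil\le2(\kappa/Y^2)^\alpha$. Since $\ell_k\le\tau k^{-1/\alpha}$,
$$k\le2Y,\qquad\sqrt{\ell_kD^2/\epsilon}\le Y,\qquad kh^2\le2Y^7 .$$
Theorem 4 now gives $\tilde O(Y)$.

Tightness follows from Theorem 6. For $\alpha<1/2$, the condition $h\ge\kappa^{7\alpha/2}$ is exactly $(\kappa h^4)^{\alpha/(14\alpha+1)}\ge\kappa^\alpha$. $\square$
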